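# WHAT SHARPNESS AND SAMPLE-WISE GRADIENTS CAN CERTIFY: A LOCAL RADEMACHER CHARACTERIZATION FOR STATIONARY DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness and sample-wise gradients can be measured at a trained network, but it is unclear how much they guarantee about its generalization. We answer this question for fully connected ReLU networks with hidden biases and scalar output, with inputs in the unit ball and a bounded Lipschitz evaluation loss. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the Gram matrix of the $n$ sample-wise output gradients, and let $\kappa$ be the largest gradient norm. The relevant quantity is $\Gamma=\sum_i\min\{\lambda_i,\kappa^2\}$, a rescaled squared local Rademacher complexity at the learned parameter. We prove that, with high probability, every stationary point of training with weight decay has generalization gap $O(\sqrt{k(1+\Gamma)^k/n})$, where $k$ is the depth. This bound contains no weight norm, width, input dimension or decay coefficient. For each fixed depth $k\ge3$, we prove a lower bound that matches it up to logarithmic factors. The match holds for every set of prescribed upper bounds on the eigenvalues and on $\kappa^2$ that are at least $1/n$ and satisfy $\Gamma/\kappa^2\gtrsim\log^2n$. The examples are local minimizers of the squared loss with small weight decay. In this range, local Rademacher complexity is the only feature of these prescribed bounds that affects the worst-case gap, up to logarithms.

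## 1 INTRODUCTION

A generalization certificate bounds the test loss by quantities computed from the model and its training set. Sharpness is a natural candidate, and sharpness-aware minimization (SAM) often improves test accuracy (Foret et al., 2021). However, sharp networks can generalize and flat networks can fail (Dinh et al., 2017; Andriushchenko et al., 2023; Wen et al., 2023).

Anonymous (2027) attribute this to averaging: the empirical loss may be flat while individual sample losses vary strongly. They propose to control sharpness together with the local Rademacher complexity of the loss differences. They bound this complexity through sample-wise Jacobians and margins, and derive a reweighted perturbation called Rad. Their excess-risk theorem evaluates both quantities at an unknown population minimizer, and it assumes that the learned parameter is close to that minimizer. In training, the quantities are evaluated at the current parameter instead. This leaves a basic question: what do sharpness and sample-wise gradients certify when they are measured at the learned parameter?

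We study the pointwise form of this question for deep ReLU networks. Both quantities are then contained in the Gram matrix of the sample-wise gradients. Its eigenvalues are, up to a factor $n$, those of the Gauss–Newton matrix. Its diagonal records the individual samples. One might hope that a suitable statistic of these numbers gives a bound that grows slowly with depth. One might also suspect that no statistic gives any bound, since a deep network can hide what it memorizes from its gradients. For stationary networks, neither is true. Our contributions are as follows.

- At every stationary point of training with weight decay, the truncated trace $\Gamma$ bounds the squared Frobenius norm of every layer, with constant one. This gives a distribution-free certificate of order $\sqrt{k(1+\Gamma)^k/n}$ for bounded Lipschitz losses. A version holds at full-batch fixed points of SAM and Rad with weight decay.
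- For fixed depth $k\ge3$, this certificate is optimal up to logarithms, separately for each prescribed spectrum and gradient bound in the range of Corollary 4.3. The lower bound holds at differentiable local minimizers.
- Among dimension-free monotone bounds, neither the whole spectrum nor the combination of gradient norms, top eigenvalue and trace can replace $\Gamma$. A uniformly sharper spectrum can come with a much better guarantee.

### 1.1 RELATED WORK

**Sharpness and Generalization:** Several works turn curvature into a norm of the network, and our upper bound follows this strategy. They treat two-layer networks (Mulayoff et al., 2021; Wu & Su, 2023; Qiao et al., 2024) or deep linear networks (Gatmiry et al., 2023). For two-layer networks with biases, Wen et al. (2023) construct flattest interpolators that do not generalize, and Liang et al. (2025) show that guarantees from the top eigenvalue deteriorate with the input dimension. Vardhan et al. (2026) prove that the flattest two-layer interpolators generalize on Gaussian multi-index data with low noise and approximation error. Schliserman et al. (2025) give convex counterexamples. We are not aware of a previous matching pair of distribution-free bounds in terms of the spectrum for nonlinear networks of depth three or more.

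**Local Rademacher Complexity and Bounds for Deep Networks:** Truncated traces describe the local Rademacher complexity of a fixed kernel class (Mendelson, 2002; Bartlett et al., 2005). That theory does not apply to a kernel learned from the same sample. Related eigenvalue counts have been proposed as complexity measures (MacKay, 1992; Maddox et al., 2020). Known bounds for deep networks use weight norms (Bartlett et al., 2017; Golowich et al., 2018), norms together with finite-radius margins (Wei & Ma, 2020), or widths together with hidden-feature spectra (Li & Xu, 2026).

Our proofs borrow four further ideas: balancedness from rescaling symmetry (Du et al., 2018), amplification of a linear predictor through depth (Bartlett et al., 2017), local minima at which ReLUs act linearly on the data (Yun et al., 2019), and exponentially ill-conditioned zero–one matrices (Graham & Sloane, 1984).

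## 2 NOTATION AND PRELIMINARIES

**Notations.** The training set $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ with $\|x\|\le1$. Norms are Euclidean, or Frobenius for matrices. Logarithms are natural, and $c,C>0$ denote absolute constants. A network of depth $k\ge2$ and arbitrary widths is

$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}+b_l)\quad(1\le l\le k-1),\qquad f_w(x)=\langle a,h_{k-1}\rangle,$$

where $\phi$ is the ReLU and $w$ collects all weights and biases. An *admissible loss* $\ell(f,y)$ takes values in $[0,1]$ and is 1-Lipschitz in $f$. Its empirical and population risks are $L_S$ and $L_{\mathcal D}$. The loss used for training may differ from $\ell$.

**Preliminaries.** Let $J_i=\nabla_wf_w(x_i)$, computed by backpropagation with $\phi'(0)=1$, and let $J$ have rows $J_i$. Define

$$K=JJ^\top,\qquad \kappa^2=\max_iK_{ii},$$

and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$. At a smooth interpolating point, the squared loss $\frac1{2n}\sum_i(f_w(x_i)-y_i)^2$ has Hessian $J^\top J/n$. Its SAM sharpness at radius $\rho$ is then $\lambda_1\rho^2/(2n)+o(\rho^2)$. The number $\kappa$ is the sample-wise Jacobian bound used by Anonymous (2027).

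The empirical Rademacher complexity is $R_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i)$, with independent uniform signs $\sigma_i$. We use the following bound.

**Theorem 2.1** (Golowich et al., 2018, Theorem 1). *Let $\mathcal F$ consist of the scalar bias-free ReLU networks of a given depth-$k$ architecture whose weight matrices have Frobenius norm at most $M$. If $\|x_i\|\le B$ for all $i$, then $R_S(\mathcal F)\le B(\sqrt{2k\log2}+1)M^k/\sqrt n$.*

## 3 GENERALIZATION ANALYSIS AT THE LEARNED PARAMETER

Some optimality condition is necessary, because a neuron that is inactive on all training inputs is invisible in $K$. We use a condition that does not refer to the training loss.

**Definition 3.1** (Stationarity). A *generalized gradient* at $x_i$ is a vector obtained by backpropagation with arbitrary values in $[0,1]$ for the occurrences of $\phi'(0)$. Let $\mathcal T_S(w)$ be the linear span of all generalized gradients at all training inputs, and put

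$$\mathrm{res}_S(w)=\mathrm{dist}\big(w,\mathcal T_S(w)\big).$$

We call $w$ *stationary* if $\mathrm{res}_S(w)=0$.

By the sum and chain rules, this includes every Clarke stationary point, and hence every local minimizer, of

$$\sum_i\psi_i(f_w(x_i))+\frac\alpha2\|w\|^2$$

for any locally Lipschitz functions $\psi_i$ and any $\alpha>0$.

Next, we linearize the output differences at $w$ and localize them both in parameter distance and in second moment.

**Definition 3.2.** The *local difference class* and the *truncated trace* at $w$ are

$$\mathcal G_S(w)=\Big\{x_i\mapsto\langle J_i,\epsilon\rangle:\ \|\epsilon\|\le1,\ \ \frac1n\sum_i\langle J_i,\epsilon\rangle^2\le\frac{\kappa^2}n\Big\},\qquad \Gamma_S(w)=\sum_{i=1}^n\min\{\lambda_i,\kappa^2\}.$$

The second constraint allows the whole vector of predictions to move only as far as a unit perturbation can move a single prediction. The next lemma is the standard kernel computation of Mendelson (2002), with explicit constants.

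**Lemma 3.3.** *For every $S$ and $w$, $\ \frac12\Gamma_S(w)\le n^2R_S(\mathcal G_S(w))^2\le2\Gamma_S(w)$.*

This local quantity controls the global size of a stationary network. Let $M(w)$ be the largest of $\|a\|$ and $\|(W_l,b_l)\|$ for $1\le l\le k-1$.

**Lemma 3.4.** *For every $S$ and $w$, $\ M(w)\le\sqrt{\Gamma_S(w)}+2\,\mathrm{res}_S(w)$.*

Both lemmas are proved in Appendix A. They lead to the following certificate.

**Theorem 3.5.** *Fix an architecture of depth $k\ge2$, a distribution and an admissible loss. With probability at least $1-\delta$, every stationary $w$ satisfies*

$$|L_{\mathcal D}(w)-L_S(w)|\le C\sqrt{\frac{k\,(1+\Gamma_S(w))^k+\log(2/\delta)}n}.\tag{1}$$

*On the same event, the following also hold.*

1. *Every $w$ satisfies (1) with $\Gamma_S(w)$ replaced by $(\sqrt{\Gamma_S(w)}+2\,\mathrm{res}_S(w))^2$.*
2. *If $\|\widetilde w-w\|\le\rho$ and $w\in\mathcal T_S(\widetilde w)$, then $w$ satisfies (1) with $\Gamma_S(w)$ replaced by $(\sqrt{\Gamma_S(\widetilde w)}+3\rho)^2$.*

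The proof is in Appendix B. Part 2 covers full-batch fixed points of SAM and Rad with weight decay. At such a point, $-\alpha w$ is the gradient of the training loss at the perturbed parameter $\widetilde w$. The theorem needs neither a Bernstein condition nor proximity to a population minimizer.

## 4 OPTIMALITY FOR A PRESCRIBED SPECTRUM

Theorem 3.5 reduces $n+1$ numbers to a single sum and raises it to the depth. We now show that, up to logarithms, neither step can be improved.

### 4.1 A LOWER BOUND AT LOCAL MINIMIZERS

**Definition 4.1.** A *profile* $(\Lambda,\tau)$ consists of numbers $\Lambda_1\ge\dots\ge\Lambda_n\ge1/n$ and $\tau\ge1/n$. A network *obeys* the profile if $\kappa^2\le\tau$ and $\lambda_i\le\Lambda_i$ for all $i$. With $m=\lceil4096\log^2n\rceil$, put

$$\Gamma=\sum_{i=1}^n\min\{\Lambda_i,\tau\},\qquad \Gamma_m=\sum_{i=m}^n\min\{\Lambda_i,\tau\}.$$

**Theorem 4.2.** *Let $n\ge C$ and $3\le k\le n$. For every profile there are an architecture of depth $k$, a finitely supported distribution with noiseless labels in $[-1,1]$, and a number $\alpha_0>0$ with the following property. With probability at least $1-1/n$, for every $\alpha\in(0,\alpha_0)$, the objective*

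$$\frac1{2n}\sum_{i=1}^n(f_w(x_i)-y_i)^2+\frac\alpha2\|w\|^2\tag{2}$$

*has a local minimizer $w_\alpha$ that obeys the profile, has no zero preactivation on $S$, and satisfies*

$$L_{\mathcal D}(w_\alpha)-L_S(w_\alpha)\ge\frac1{60}\min\Bigg\{1,\sqrt{\frac{(c\,\Gamma_m/\log^3n)^k}n}\Bigg\}\tag{3}$$

*for the loss $\ell(f,y)=\min\{1,|f-y|\}$.*

The proof is in Appendix C. The first layer records which inputs were seen, at amplitude of order $n^{-1/2}$, and the following layers amplify this signal. The difficulty is that weight decay removes every weight that the training set does not use, while using an amplifier normally produces large gradients.

We resolve this in the last hidden layer. Its activation matrix is triangular, so interpolation determines every neuron. The matrix is also exponentially ill-conditioned, so the slopes of the neurons can nearly cancel at every training input. They do not cancel at unseen inputs.

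### 4.2 THE WORST-CASE GAP

Let $\mathrm{Gap}_k(\Lambda,\tau)$ be the infimum of the numbers $\Delta$ with the following property. For every depth-$k$ architecture, distribution and admissible loss, with probability at least $1/2$, all stationary networks obeying the profile have $|L_{\mathcal D}-L_S|\le\Delta$.

**Corollary 4.3.** *Let $n\ge C$ and $3\le k\le n$. Every profile with $\Gamma\ge m\tau$ satisfies*

$$\frac1{60}\min\Bigg\{1,\sqrt{\frac{(c\,\Gamma/\log^5n)^k}n}\Bigg\}\le\mathrm{Gap}_k(\Lambda,\tau)\le\min\Bigg\{1,\,C\sqrt{\frac{k(2\Gamma)^k}n}\Bigg\}.$$

*For fixed $k$, both sides equal $\min\{1,\sqrt{\Gamma^k/n}\}$ up to logarithmic factors.*

*Proof.* Every profile has $\Gamma\ge1$, and a network obeying it has $\Gamma_S(w)\le\Gamma$. So Theorem 3.5 gives the upper bound. Next, $m\tau\le\Gamma\le(m-1)\tau+\Gamma_m$ implies $\Gamma_m\ge\tau$, and hence $\Gamma\le m\Gamma_m$. Theorem 4.2 now gives the lower bound. ∎

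## 5 FURTHER ANALYSIS

**Why both quantities are needed.** Fix $k\ge3$, let $n$ be large, and put $t=c^{-1}n^{1/k}\log^3n$, with $c$ as in (3). Theorems 3.5 and 4.2 give the following values.

| Profile | $\Lambda_1,\dots,\Lambda_m$ | Other $\Lambda_i$ | $\tau$ | Worst-case gap |
|---|---|---|---|---|
| A | $t$ | $1/n$ | $t$ | at least $1/60$ |
| B | $2t/n$ | $2t/n$ | $2t/n$ | at least $1/60$ |
| C | $n$ | $1/n$ | $1$ | $\widetilde O(n^{-1/2})$ |

Under A, the Gauss–Newton matrix has vanishing trace and only $O(\log^2n)$ eigenvalues above $n^{-2}$. Under B, all sample-wise gradients tend to zero. Both profiles permit a constant gap.

Profile C has a spectrum at least as large as that of A. Its gradient bound, top eigenvalue and trace all exceed those of B. Hence a dimension-free monotone bound that uses only one of these two kinds of information is at least $1/60$ on C, although every stationary network obeying C generalizes. Eigenvalues above $\kappa^2$ enter $\Gamma$ only through their number, which is consistent with the weak correlations reported for the top eigenvalue.

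**Scope.** Bound (1) is derived from a norm bound, so it is not numerically better than that bound. Its role is to identify what local measurements imply. The lower bound uses a high input dimension, a chosen architecture and small weight decay. It does not cover depth two, global minimizers or cross-entropy training. It also does not restrict bounds that use width or finite-radius information. For example, Lemma 3.4 can be substituted into Frobenius-norm bounds of the type proved by Wei & Ma (2020), which use both and avoid exponential dependence on depth.

## 6 CONCLUSION

For stationary deep ReLU networks, the Gauss–Newton spectrum and the sample-wise gradient norms jointly certify generalization at the learned parameter. They do so through the local Rademacher complexity at the scale of a single sample. For fixed depth at least three and the profiles of Corollary 4.3, this complexity determines the worst-case gap up to logarithmic factors. Whether global minimizers admit a smaller exponent remains open.

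## A PROOFS OF LEMMAS 3.3 AND 3.4

**Proof of Lemma 3.3.** We may assume $\kappa>0$. Restrict $\epsilon$ to the row space of $J$ and expand it in right singular vectors. The set $\{\|\epsilon\|\le1,\ \|J\epsilon\|\le\kappa\}$ contains the ellipsoid

$$\mathcal E=\Big\{\epsilon:\sum_i\max\{1,\lambda_i/\kappa^2\}\,\epsilon_i^2\le1\Big\}$$

and is contained in $\sqrt2\,\mathcal E$. If $\xi_i$ are the left singular vectors, then

$$X:=\sup_{\epsilon\in\mathcal E}\langle\sigma,J\epsilon\rangle=\Big(\sum_i\min\{\lambda_i,\kappa^2\}\langle\sigma,\xi_i\rangle^2\Big)^{1/2},\qquad \mathbb EX^2=\Gamma_S(w).$$

Since $X$ is the norm of a Rademacher sum, $\mathbb EX^2\le2(\mathbb EX)^2$ (Latała & Oleszkiewicz, 1994). Also $(\mathbb EX)^2\le\mathbb EX^2$. The claim follows from $\mathbb EX\le nR_S(\mathcal G_S(w))\le\sqrt2\,\mathbb EX$. ∎

**Proof of Lemma 3.4.** Write $w=g+e$, where $g\in\mathcal T_S(w)$ and $\|e\|=r:=\mathrm{res}_S(w)$.

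We first bound $a$. For a neuron $j$ of the last hidden layer, let $A_j\subseteq[n]$ index the samples on which its preactivation is nonnegative. The column of $J$ for its bias is $a_j\mathbf 1_{A_j}$. Therefore

$$K\succeq\sum_ja_j^2\mathbf 1_{A_j}\mathbf 1_{A_j}^\top\succeq K':=\sum_{j:A_j\ne\emptyset}\frac{a_j^2}{|A_j|}\mathbf 1_{A_j}\mathbf 1_{A_j}^\top.$$

The matrix $K'$ has nonnegative entries, and its $i$-th row sum is $\sum_{j:i\in A_j}a_j^2\le K_{ii}\le\kappa^2$. Its eigenvalues are thus at most $\kappa^2$. Its $i$-th eigenvalue is also at most $\lambda_i$, because $K'\preceq K$. Hence

$$\sum_{j:A_j\ne\emptyset}a_j^2=\operatorname{tr}K'\le\Gamma_S(w).$$

If $A_j=\emptyset$, every generalized gradient vanishes in the coordinate $a_j$, so $w$ and $e$ agree in that coordinate. It follows that $\|a\|^2\le\Gamma_S(w)+r^2$.

Now fix a hidden layer $l$. A generalized gradient is the gradient of a network whose activations are replaced by fixed multipliers. That network is unchanged if $W_l,b_l,b_{l+1},\dots,b_{k-1}$ are multiplied by a positive number and $a$ is divided by it. Thus $\mathcal T_S(w)$ is orthogonal to the vector $u$ that has the blocks $W_l,b_l,\dots,b_{k-1},-a$ and is zero elsewhere. With $B^2=\|W_l\|^2+\sum_{j\ge l}\|b_j\|^2$, we obtain

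$$B^2-\|a\|^2=\langle u,w\rangle=\langle u,e\rangle\le r\,(B+\|a\|).$$

Hence $\|(W_l,b_l)\|\le B\le\|a\|+r\le\sqrt{\Gamma_S(w)}+2r$. ∎

## B PROOF OF THEOREM 3.5

Append a constant coordinate to the input and a constant neuron to each hidden layer. This represents $f_w$ as a bias-free network with inputs of norm at most $\sqrt2$ and layer norms at most $(1+M(w)^2)^{1/2}$. By Theorem 2.1, for each integer $j\ge0$, the class

$$\mathcal F_j=\{f_w:(1+M(w)^2)^{k/2}\le2^j\}$$

has $R_S(\mathcal F_j)\le C2^j\sqrt{k/n}$. Symmetrization, contraction and McDiarmid's inequality show that, with probability at least $1-\delta2^{-j-1}$,

$$\sup_{\mathcal F_j}|L_{\mathcal D}-L_S|\le C2^j\sqrt{\frac kn}+C\sqrt{\frac{j+\log(2/\delta)}n}.$$

Take a union bound over $j$. For each $w$, choose the least $j$ with $(1+M(w)^2)^{k/2}\le2^j$. Since $j\le4^j\le4(1+M(w)^2)^k$, this proves (1) for all $w$ with $M(w)^2$ in place of $\Gamma_S(w)$.

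Lemma 3.4 now gives (1) and part 1. In part 2, $\mathrm{res}_S(\widetilde w)\le\rho$, so $M(w)\le M(\widetilde w)+\rho\le\sqrt{\Gamma_S(\widetilde w)}+3\rho$. ∎

## C PROOF OF THEOREM 4.2

We construct an interpolating network $w$, check its spectrum and risk, and then show that local minimizers of (2) converge to it.

Let $\theta\in(-0.69,-0.68)$ be the real root of

$$1+\theta+\theta^3=0.\tag{4}$$

Put $T=\lceil7\log n\rceil$, $N=\lfloor n/m\rfloor$, and $d_g=\min\{\Lambda_{gm},\tau\}$ for $g\in[N]$. By monotonicity, $\sum_gd_g\ge\Gamma_m/m$. Define

$$\mu_g=\frac{\chi d_g}{3000\log n},\qquad s^2=\sum_{g=1}^N\mu_g\sum_{t=0}^{T-1}|\theta|^t,$$

where $\chi\in(0,1]$ is maximal subject to $s^k\le\sqrt n$. Since $1\le\sum_t|\theta|^t\le3.3$, we have $\mu_g\le s^2$ and

$$s^2\ge\min\{n^{1/k},\ c\,\Gamma_m/\log^3n\}.\tag{5}$$

The construction has a small parameter $\varepsilon$. The symbols $o(1)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with $n$, $k$ and the profile fixed. In particular, $s$ does not depend on $\varepsilon$.

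### C.1 THE LAST HIDDEN LAYER

This layer acts on a feature $z\in\mathbb R^5$ and computes

$$F(z)=\sum_ja_j\,\phi(\langle v_j,z\rangle+b_j).$$

In this appendix, $b_j$ denotes the scalar bias of neuron $j$ of this layer.

**Heavy neurons.** For $0\le j<T$, let

$$\pi_j(t)=-(t-j-\tfrac12)(t-j+\tfrac32)(t-j+\tfrac52)(t-j+\tfrac72).$$

At an integer $t$, this is positive if $j\in\{t,t+1,t+3\}$ and negative otherwise. Write $\pi_j(t)=\langle\xi_j,\gamma_t\rangle+\pi_j(0)$, where $\gamma_t=(t,t^2,t^3,t^4)$.

For each *group* $(g,r)\in[N]\times[5]$, choose a unit vector $\omega=\omega_{g,r}$ within $\varepsilon$ of the basis vector $e_r$, with all these vectors distinct. Identify $\omega^\perp$ isometrically with $\mathbb R^4$. For $0\le t,j<T$ and $u\in\mathbb R^5$, define

$$u_{g,r,t}=\omega+\eta\gamma_t,\qquad \varphi_{g,r,j}(u)=\langle\omega+\eta\xi_j,u\rangle-1+\eta^2\pi_j(0).$$

Then $\varphi_{g,r,j}(u_{g,r,t})=\eta^2\pi_j(t)$. Choose $\eta\in(0,\varepsilon)$ so small that each $\varphi_{g,r,j}$ is negative at the origin and at the points of all other groups. This is possible because distinct unit vectors have inner product below one.

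Use the coordinates $z=\varepsilon^3(3\cdot\mathbf 1+u)$, and let $z_*=3\varepsilon^3\mathbf 1$. Heavy neuron $(g,r,j)$ has preactivation $\varepsilon^3\sqrt{\mu_g|\theta|^j}\,\varphi_{g,r,j}(u)$. Its weight and bias are therefore

$$v=\sqrt{\mu_g|\theta|^j}\,(e_r+o(1)),\qquad b=-\varepsilon^3\sqrt{\mu_g|\theta|^j}\,(4+o(1)).$$

Its *site* is the point $z$ that corresponds to $u_{g,r,j}$.

**Light neurons.** Summing over the heavy neurons, let

$$G=-\sum bv=\varepsilon^3(4s^2\mathbf 1+o(1)),\qquad \nu=G/\|G\|.$$

Add two neurons, called $+$ and $-$, with

$$v_+=\varepsilon\nu,\quad b_+=\|G\|/\varepsilon+4\varepsilon\langle\nu,z_*\rangle,\qquad v_-=2\varepsilon\nu,\quad b_-=-2\varepsilon\langle\nu,z_*\rangle.$$

Both biases are $O(\varepsilon^2)$, and now $\sum_jb_jv_j=0$. Neuron $+$ is active on the positive orthant. The boundary of neuron $-$ passes through $z_*$, and this neuron is strictly active at all heavy sites.

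**Normalization.** The matrix $V=\sum_jv_jv_j^\top$ equals $s^2I+o(1)$. Multiply every $v_j$ by the symmetric matrix $sV^{-1/2}=I+o(1)$, and multiply the sites and $z_*$ by its inverse. The preactivations at these points are unchanged, and the points stay in the open positive orthant. We now have, exactly,

$$\sum_jv_jv_j^\top=s^2I,\qquad \sum_jb_jv_j=0.\tag{6}$$

The vectors $v_+$ and $v_-$ are still parallel. We again call their unit direction $\nu$, so that $\nu=\mathbf 1/\sqrt5+o(1)$.

Set $|a_j|=\|(v_j,b_j)\|$ for every neuron. The sign is $(-1)^j$ for heavy neuron $(g,r,j)$, positive for $+$, and negative for $-$. Heavy neuron $(g,r,j)$ then satisfies

$$av=\mu_g\theta^je_r+o(1),\qquad a^2=\mu_g|\theta|^j+o(1).\tag{7}$$

Near $z_*$, no heavy neuron is active. Along the line $z_*+t\nu$, the slope of $F$ is $\varepsilon^2(1+o(1))$ for small $t<0$ and $-\varepsilon^2(3+o(1))$ for small $t>0$. We can therefore choose arbitrarily small $t_+,t_->0$ such that

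$$z_+=z_*-t_+\nu,\qquad z_-=z_*+t_-\nu,\qquad F(z_+)=F(z_-).$$

These are the sites of the two light neurons. Only $+$ is active at $z_+$, and only $+$ and $-$ are active at $z_-$.

List the heavy neurons group by group in increasing order of $j$, followed by $-$ and then $+$. This order is *triangular*: each neuron is active at its own site, and every other neuron active there comes later.

Near each site, choose six affinely independent *anchors* with the same strict activation pattern. All sites and anchors can be taken to have positive coordinates and norm $o(1)$.

### C.2 THE LOWER LAYERS AND THE DISTRIBUTION

Inputs are $x=(p,e)\in\mathbb R^5\times\mathbb R^{n^4}$. Layers $1,\dots,k-2$ have width five, and their biases in $w$ are zero. Put

$$q=\lceil n/2\rceil,\qquad \beta=\frac s{\sqrt{2q}},\qquad P=s\big(I-\tfrac12\nu\nu^\top\big)^{1/2}.$$

For a set $\mathcal I\subseteq[n^4]$ of size $q$, chosen below, let $E$ have columns $E_\iota=-\beta\nu$ for $\iota\in\mathcal I$ and zero columns elsewhere. Set $W_1=[P\ \ E]$ and $W_l=sI$ for $2\le l\le k-2$. These layers produce the feature $z=s^{k-3}(Pp+Ee)$ whenever this vector is positive.

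Write $p(z)=s^{3-k}P^{-1}z$, and let $\iota$ be uniform on $[n^4]$. The distribution has three kinds of examples.

- **Anchors.** For each anchor $z$, the input $(p(z),0)$ has label $F(z)$ and probability $4\log n/n$.
- **Main examples.** With probability $1/4$, the input is $(p(z_+)+\frac\beta2P^{-1}\nu,\ \frac12e_\iota)$ and the label is $F(z_+)$. The feature is $z_+$ if $\iota\in\mathcal I$, and $z_++\frac12s^{k-3}\beta\nu$ otherwise.
- **Fillers.** With the remaining probability, the input is $(p(z_-),\zeta e_\iota)$, where $\zeta=(t_++t_-)/(s^{k-3}\beta)$, and the label is $F(z_+)$. The feature is $z_+$ if $\iota\in\mathcal I$, and $z_-$ otherwise. The label is fitted in both cases.

There are $6(5NT+2)\le32NT\le n$ anchors. Their total probability is at most $1024\log^2n/m\le1/4$. Since $\|\frac\beta2P^{-1}\nu\|=1/(2\sqrt q)$, all inputs lie in the unit ball for small $\varepsilon$. All labels are $o(1)$.

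With probability at least $1-1/n$, the following three events hold together.

1. Each anchor occurs between $1$ and $24\log n$ times. By Chernoff's bound, this fails with probability at most $2n^{-4}$ per anchor.
2. The sampled indices $\iota$ are distinct. This fails with probability at most $n^{-2}$.
3. There are at most $q$ main examples, and at least $q$ main examples and fillers together. By Hoeffding's inequality, this fails with probability at most $2e^{-n/8}$.

Fix such a sample. Let $\mathcal I$ contain the indices of all its main examples and of enough fillers to make $|\mathcal I|=q$. This defines $w$. The network interpolates $S$, and none of its preactivations on $S$ vanishes.

### C.3 SPECTRUM AND POPULATION RISK

Write $K=K^{(1)}+K^{(2)}$, where $K^{(1)}$ comes from the biases of the heavy neurons and $K^{(2)}$ from all other parameters.

**The matrix $K^{(2)}$.** All training features and all $b_j$ are $o(1)$. Hence the derivatives with respect to every $a_j$ and $v_j$ are $o(1)$. So are the derivatives with respect to $b_\pm$, since $a_\pm=o(1)$.

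Near $z_\pm$, we have $\nabla F=o(1)$. At the anchors of neuron $(g,r,t)$, equation (7) gives

$$\nabla F=\mu_g(\theta^t+\theta^{t+1}+\theta^{t+3})e_r+o(1),$$

where terms with exponent at least $T$ are omitted. By (4), the bracket vanishes when $t\le T-4$. For the last three values of $t$, its absolute value is at most $|\theta|^{T-3}$. Thus $\|\nabla F\|\le s^2|\theta|^{T-3}+o(1)$ at every training feature.

For $l\le k-2$, the gradient with respect to the weights and biases of layer $l$ is $s^{k-2-l}\,\nabla F\,(h_{l-1},1)^\top$. On $S$ we have $\|h_{l-1}\|\le1$, and $s^{2(k-l)}\le\max\{1,s^{2k}\}\le n$. Summing over at most $n$ layers and $n$ samples gives

$$\operatorname{tr}K^{(2)}\le2n^3|\theta|^{2T-6}+o(1)\le\frac1{3n}$$

for large $n$ and small $\varepsilon$. Here we used $|\theta|^{2T}\le n^{-5}$.

**The matrix $K^{(1)}$.** This matrix is block diagonal, with one nonzero block of rank at most $T$ for each group. A heavy neuron is active on at most $3\cdot6\cdot24\log n$ training examples. By (7), the block of group $(g,r)$ has trace at most

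$$(3.3\mu_g+o(1))\cdot432\log n\le d_g/2.$$

In particular, all diagonal entries of $K^{(1)}$ are at most $\tau/2$.

Given $i\in[n]$, let $g=\lceil i/m\rceil$. The blocks with first index below $g$ have total rank at most $5T(g-1)<i$. So the $i$-th eigenvalue of $K^{(1)}$ is at most $d_g/2\le\Lambda_i/2$ if $g\le N$, and is zero otherwise. Consequently,

$$\kappa^2\le\frac\tau2+\frac1{3n}<\tau,\qquad \lambda_i\le\frac{\Lambda_i}2+\frac1{3n}<\Lambda_i.\tag{8}$$

**The risk.** A main example with $\iota\notin\mathcal I$ has feature

$$\frac{s^{k-2}}{2\sqrt{2q}}\cdot\frac{\mathbf 1}{\sqrt5}+o(1).$$

All heavy neurons are active there. By (7), its prediction error is

$$\frac{\sqrt5\,s^{k-2}}{2\sqrt{2q}}\sum_g\mu_g\sum_{j<T}\theta^j+o(1)\ge\frac{s^k}{10\sqrt n},$$

using $\sum_g\mu_g\ge s^2/3.3$, $\sum_{j<T}\theta^j\ge1/2$ and $q\le n$. Such examples have probability at least $1/5$. Since $s^k\le\sqrt n$,

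$$L_{\mathcal D}(w)\ge\frac{s^k}{50\sqrt n},\qquad L_S(w)=0.\tag{9}$$

These estimates are uniform over the samples considered in C.2. We now fix $\varepsilon$ so that all of them hold.

### C.4 MINIMALITY OF THE NORM

Define the *frozen model* on $S$ as follows. Replace the ReLUs of the first $k-2$ layers by the identity. In the last hidden layer, keep on each training example the activation pattern of $w$. For parameters near $w$, the frozen model and the ReLU network agree on $S$.

Let $\mathfrak G$ be the compact group generated by orthogonal changes of basis in the first $k-2$ layers and by the sign changes $(a_j,v_j,b_j)\mapsto-(a_j,v_j,b_j)$. It acts by linear isometries and preserves the frozen predictions.

**Lemma C.1.** *If $w'$ interpolates $S$ in the frozen model, then $\|w'\|\ge\|w\|$, with equality only if $w'\in\mathfrak Gw$.*

*Proof.* By (6) and $\|W_1\|^2=5s^2$,

$$\|w\|^2=5ks^2+2\sum_jb_j^2.$$

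Write $W_1'=[Q_1P\ \ E']$ and $W_l'=sQ_l$ for $2\le l\le k-2$, and put $Q=Q_{k-2}\cdots Q_1$. An anchor with feature $z$ under $w$ has feature $Qz+z_0$ under $w'$, where $z_0$ is the offset produced by the lower biases.

For each site, consider the sum, over the neurons active there, of the affine functions

$$z\mapsto a_j'\big(\langle v_j',Qz+z_0\rangle+b_j'\big)-a_j\big(\langle v_j,z\rangle+b_j\big).$$

This sum vanishes at six affinely independent points of $\mathbb R^5$, so it vanishes identically. By backward induction along the triangular order, each summand vanishes. Therefore

$$Q^\top a_j'v_j'=a_jv_j,\qquad a_j'b_j'=a_jb_j-\langle a_j'v_j',z_0\rangle.\tag{10}$$

The $v_j$ span $\mathbb R^5$, so $Q$ and all $Q_l$ are invertible. Below we use the inequality $\operatorname{tr}X\ge5+\log\det X$ for positive definite $5\times5$ matrices, with equality only at $X=I$.

*The last two layers.* Write $Q=OH$, with $O$ orthogonal and $H$ positive definite. The vector $(Ov_j,b_j)/a_j$ has unit length. Taking its inner product with $a_j'(v_j',b_j')$ and using (10) gives

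$$a_j'^2+\|(v_j',b_j')\|^2\ge2\|a_j'(v_j',b_j')\|\ge2\big(v_j^\top H^{-1}v_j+b_j^2-b_j\langle v_j,Q^{-1}z_0\rangle\big).$$

By (6), the sum over $j$ is at least

$$2s^2\operatorname{tr}H^{-1}+2\sum_jb_j^2\ge2s^2\big(5-\log|\det Q|\big)+2\sum_jb_j^2.\tag{11}$$

*The middle layers.* For $2\le l\le k-2$,

$$\|W_l'\|^2=s^2\operatorname{tr}(Q_l^\top Q_l)\ge s^2\big(5+2\log|\det Q_l|\big).\tag{12}$$

*The first layer.* Let $X=Q_1^\top Q_1$. For $\iota\in\mathcal I$, the training example with index $\iota$ has the form $(p,te_\iota)$ with $t>0$. Its feature under $w'$ is $Qs^{k-3}(Pp+tQ_1^{-1}E_\iota')+z_0$, and only neuron $+$ contributes to its output. Interpolation and (10) force $\langle\nu,Q_1^{-1}E_\iota'\rangle=-\beta$. By Cauchy–Schwarz,

$$\|E_\iota'\|^2\ge\frac{\beta^2}{\nu^\top X^{-1}\nu}.$$

Also $\|Q_1P\|^2=s^2(\operatorname{tr}X-\frac12\nu^\top X\nu)$ and $q\beta^2=s^2/2$. Let $X_\perp$ be the compression of $X$ to $\nu^\perp$. Then

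$$\|W_1'\|^2\ge\frac{s^2}2\operatorname{tr}X+\frac{s^2}2\Big(\operatorname{tr}X_\perp+\frac1{\nu^\top X^{-1}\nu}\Big)\ge s^2\big(5+2\log|\det Q_1|\big).\tag{13}$$

For the last step, note that the bracket is the trace of a block diagonal positive definite matrix. By the cofactor formula, its determinant is $\det X_\perp/(\nu^\top X^{-1}\nu)=\det X$.

Add (11), (12) and (13). The logarithms cancel, and we obtain $\|w'\|^2\ge\|w\|^2$.

Suppose that equality holds. Then every $Q_l$ is orthogonal, the lower biases vanish, and the columns of $E'$ outside $\mathcal I$ vanish. Equality in Cauchy–Schwarz gives $E'=Q_1E$. Finally, $|a_j'|=\|(v_j',b_j')\|$, so (10) gives $(a_j',v_j',b_j')=\pm(a_j,Qv_j,b_j)$. Thus $w'\in\mathfrak Gw$, with the change of basis $Q_l\cdots Q_1$ in layer $l$. ∎

### C.5 LOCAL MINIMIZERS WITH WEIGHT DECAY

For $\alpha>0$, objective (2) in the frozen model is continuous, coercive and invariant under $\mathfrak G$. Take a global minimizer, and let $w_\alpha$ be a point of its orbit closest to $w$.

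Comparison with $w$ shows that $\|w_\alpha\|\le\|w\|$ and that the frozen squared loss of $w_\alpha$ is at most $\alpha\|w\|^2/2$. Every limit point as $\alpha\to0$ is therefore a frozen interpolator of norm at most $\|w\|$. By Lemma C.1, it belongs to $\mathfrak Gw$. Our choice within the orbit then gives $w_\alpha\to w$.

For small $\alpha$, the frozen and ReLU objectives agree near $w_\alpha$. So $w_\alpha$ is a local minimizer of (2), with no zero preactivation on $S$. The matrix $K$ and both risks are continuous at $w$. The strict inequalities (8) therefore persist, and (9) gives

$$L_{\mathcal D}(w_\alpha)-L_S(w_\alpha)\ge\frac{s^k}{60\sqrt n}.$$

There are finitely many possible training sets, so one threshold $\alpha_0$ works for all those considered in C.2. Together with (5), this proves (3). ∎
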